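# Universality of classical local polynomial kernel estimators in nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linke, Borisov, Ruzankin et al. made the local linear estimator uniformly consistent for every dense design by weighting the observations with the design spacings. We determine when these weights are needed. They are not needed for the stochastic error: with a unimodal Lipschitz kernel and merely uncorrelated errors, the classical local polynomial estimator of any degree $p$ obeys the same uniform bound, however strongly the design is clustered. For the bias, the answer depends on smoothness. The Nadaraya–Watson estimator is uniformly consistent under all dense designs for every continuous regression function. The classical local linear estimator has this property exactly for Lipschitz functions, and the estimator of degree $p\ge1$ exactly when the $(p-1)$th derivative is Lipschitz. For classes defined by a concave modulus of continuity, the worst-case risk is found up to constant factors. For i.i.d. designs with a density bounded away from zero, the critical Hölder exponent is $p/(2p+1)$, that is, $1/3$ for the local linear estimator.

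**Keywords:** nonparametric regression; local linear estimator; Nadaraya–Watson estimator; uniform consistency; clustered design; maximal spacing; uncorrelated errors.

**2020 Mathematics subject classification:** 62G08, 62G20.

## 1. Introduction

Suppose that the pairs $(X_1,z_1),\dots,(X_n,z_n)$ are observed, where

$$X_i=f(z_i)+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$

The regression function $f$ is continuous on $[0,1]$ and may be random. The design points $z_i\in[0,1]$ are fixed or random, with no restriction on their dependence. The errors are conditionally centered and uncorrelated, with variances at most $\sigma^2$. We estimate $f$ in the uniform norm $\|\cdot\|$ on $[0,1]$.

The standard kernel methods for this problem are the local polynomial estimators, which include the Nadaraya–Watson and local linear ones [5], [17]. Their uniform convergence is usually proved under two-sided restrictions on the design. For random designs, the density is assumed to be bounded above as well as below (e.g., see [4], [6]). For fixed designs, one takes an equidistant grid [13] or bounds the number of points in each interval from above [17, Section 1.6]. For local averages with i.i.d. data and sub-Gaussian errors, the upper restriction is avoided in [1], with a factor $\sqrt{\log n}$ in the bound.

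A different approach was taken by Borisov, Linke, and Ruzankin [2] and by Linke, Borisov, Ruzankin, Kutsenko, Yarovaya, and Shalnova [12]. They multiply the kernel weight of each observation by the adjacent spacing of the design. Let $\delta_n$ be the maximal spacing and $\omega_f$ the modulus of continuity of $f$. Theorem 1 of [12] states that the resulting *universal* local linear estimator $\widehat f_{n,h}$ with bandwidth $h$ satisfies

$$\|\widehat f_{n,h}-f\|\le C\omega_f(h)+\zeta_n(h),\qquad \mathbb P\big(\zeta_n(h)>y,\ \delta_n\le ch\big)\le C\sigma^2\frac{\mathbb E\delta_n}{h^2y^2}. \tag{2}$$

Thus $\delta_n\to0$ in probability is all that its consistency requires of the design. For the classical Nadaraya–Watson and local linear estimators, sufficient conditions insensitive to the dependence of the design were later given in [9]–[11]. In [10] they are expressed through the numbers of design points in small neighborhoods. To our knowledge, it has not been determined when the classical estimators are uniformly consistent under $\delta_n\to0$ alone.

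The purpose of this paper is to settle that question, and so to identify what the spacing weights achieve. We show that the stochastic bound in (2) holds without the weights, for local polynomials of every degree. The bias bound does not, and we find its exact replacement.

The difficulty in the first statement is that the eigenvalues of the local Gram matrix may differ by arbitrarily many orders of magnitude, and may change abruptly when a cluster enters the window. We use an inequality for the sum of an increasing and a decreasing matrix function that involves no upper bound on either (Lemma 1).

Section 2 states the main results, and Section 3 applies them to i.i.d. designs. The classical and the spacing-weighted estimators are compared in Section 4. Section 5 is a summary. All proofs are collected in Section 6.

## 2. Main results

The first four conditions are those of [12].

$(\mathbf D)$ *The observations have the form (1), where $f$ is almost surely continuous. The random variables $z_i\in[0,1]$ may depend on $n$, on each other, and on $f$.*

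$(\mathbf E)$ *Let $\mathcal F_n$ be the $\sigma$-field generated by $f$ and the design. Almost surely, for all $i\ne j$,*

$$\mathbb E_{\mathcal F_n}\varepsilon_i=0,\qquad \mathbb E_{\mathcal F_n}\varepsilon_i^2\le\sigma^2,\qquad \mathbb E_{\mathcal F_n}\varepsilon_i\varepsilon_j=0 .$$

$(\mathbf K)$ *The kernel $K$ is an even probability density that vanishes outside $(-1,1)$ and is Lipschitz on $\mathbb R$ with a constant $L\in[1,\infty)$.*

$(\mathbf D_0)$ *The largest length $\delta_n$ of the intervals into which the design divides $[0,1]$ tends to zero in probability.*

We add one condition on the kernel. It holds for the triangular and Epanechnikov kernels and for the tricubic kernel used in [12].

$(\mathbf K_1)$ *The kernel is nonincreasing on $[0,1]$.*

The next condition is used only where it is mentioned.

$(\mathbf E_1)$ *For all $a\in\mathbb R^n$, one has $\mathbb E_{\mathcal F_n}\exp\big(\sum a_i\varepsilon_i\big)\le\exp\big(\sigma^2\sum a_i^2/2\big)$.*

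Fix an integer $p\ge0$. For $h\in(0,1]$ and $t\in[0,1]$, let $P_t$ minimize

$$\sum_{i=1}^n\big(X_i-P(z_i)\big)^2K\Big(\frac{t-z_i}{h}\Big) \tag{3}$$

over polynomials of degree at most $p$. The classical estimator is $\widetilde f_{n,h}(t)=P_t(t)$, defined when the minimizer is unique. It is the Nadaraya–Watson estimator for $p=0$ and the local linear one for $p=1$. Writing $\widetilde f_{n,h}(t)=\sum\ell_i(t)X_i$, we have

$$\widetilde f_{n,h}-f=r_{n,h}+\nu_{n,h},\qquad r_{n,h}(t)=\sum_i\ell_i(t)f(z_i)-f(t),\qquad \nu_{n,h}(t)=\sum_i\ell_i(t)\varepsilon_i .$$

Put $\eta=1/(4L)$ and $c_*=\eta/(4p+2)$. We use three characteristics of the design:

- $m_{n,h}$ is the least number of design points in an open subinterval of $[0,1]$ of length $2c_*h$;
- $N_{n,h}$ is the greatest number of design points in a closed interval of length $2h$;
- $R_{n,h}=N_{n,h}/m_{n,h}\ge1$.

Every open subinterval of $[0,1]$ of length $2\delta_n$ contains a design point. Hence

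$$m_{n,h}\ge\lfloor c_*h/\delta_n\rfloor\ge \frac{c_*h}{2\delta_n}\qquad\text{if }\delta_n\le c_*h. \tag{4}$$

Let $W^0=C[0,1]$. For $p\ge1$, let $W^p$ consist of the functions with a Lipschitz derivative of order $p-1$. For these functions, $\omega_{f^{(p)}}$ is defined with the essential supremum.

The letters $c,C$ denote positive constants that depend only on $p$ and $K$ and may change from line to line. Limits are taken as $n\to\infty$. Conditions $(D)$, $(E)$, $(K)$, and $(K_1)$ are assumed throughout, except in Proposition 1.

**Theorem 1.** *Let $h\in(0,1]$. On the event $\{m_{n,h}\ge1\}$, the estimator is defined on all of $[0,1]$, and*

$$\mathbb E_{\mathcal F_n}\|\nu_{n,h}\|^2\le\frac{C\sigma^2}{h\,m_{n,h}} . \tag{5}$$

*Under $(E_1)$, the factor $1/h$ in (5) may be replaced by $\log(2/h)$. On the same event,*

$$\|r_{n,h}\|\le(2h)^p\,\omega_{f^{(p)}}(2h)\qquad\text{if } f\in W^p, \tag{6}$$

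$$\|r_{n,h}\|\le C R_{n,h}^{1/2}\,\omega_f\big(hR_{n,h}^{-1/(2p)}\big)\qquad\text{if } p\ge1 . \tag{7}$$

*Remark 1.* Neither $n$ nor $N_{n,h}$ enters the bounds (5) and (6). From (4), (5), and Chebyshev's inequality,

$$\mathbb P\big(\|\nu_{n,h}\|>y,\ \delta_n\le c_*h\big)\le C\sigma^2\frac{\mathbb E\delta_n}{h^2y^2},$$

which is the stochastic bound in (2). An extra factor as small as $\log n$ would not do here, since $\delta_n$ may tend to zero arbitrarily slowly.

Condition $(D_0)$ implies $\mathbb E\delta_n\to0$, and $\mathbb P(\delta_n>c_*h)\le\mathbb E\delta_n/(c_*h)$. So (4)–(6) give the following.

**Corollary 1.** *Let $(D_0)$ hold, let $f\in W^p$ almost surely, and put $d_n=\mathbb E\delta_n$. If $h_n\to0$ and $d_n/h_n^2\to0$, then $\|\widetilde f_{n,h_n}-f\|\stackrel{p}{\to}0$.*

*Suppose also that $\omega_{f^{(p)}}(u)=O(u^\gamma)$ almost surely, where $\gamma\in[0,1]$ and $\beta=p+\gamma>0$. Then $\|\widetilde f_{n,h_n}-f\|=O_p(h_n^\beta)$ for $h_n=d_n^{1/(2\beta+2)}$. Under $(E_1)$, the same holds for $h_n=\big(d_n\log(1/d_n)\big)^{1/(2\beta+1)}$.*

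We call the estimator *universal at* a nonrandom $f\in C[0,1]$ if, for every design satisfying $(D_0)$ and all errors satisfying $(E)$, some bandwidths $h_n$ make it uniformly consistent. The bandwidths may depend on the data. Consistency includes being defined on $[0,1]$ with probability tending to one, which rules out $h_n<\delta_n/2$.

**Theorem 2.** *The classical estimator of degree $p$ is universal at $f$ if and only if $f\in W^p$. Moreover, if $f\in C[0,1]\setminus W^p$, there is a nonrandom design of distinct points with $\delta_n\to0$ such that, for all errors satisfying $(E)$,*

$$\inf_{\delta_n/2\le h\le1}\|\widetilde f_{n,h}-f\|\stackrel{p}{\to}\infty .$$

*The norm here is taken over the points at which the estimator is defined.*

In particular, the classical local linear estimator is universal at the Lipschitz functions and at no others.

The next theorem shows that (5) and (7) are sharp. Let $\omega$ be a concave modulus of continuity, and put

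$$\mathcal R(n,\delta,h)=\sup\ \mathbb E\|\widetilde f_{n,h}-f\| .$$

The supremum is over nonrandom designs of $n$ points with $\delta_n\le\delta$, nonrandom $f$ with $\omega_f\le\omega$, and errors satisfying $(E)$.

**Theorem 3.** *Let $p\ge1$. There is $h_0=h_0(p,K)>0$ such that, whenever $h\le h_0$ and $4/n\le\delta\le c_*h$,*

$$\mathcal R(n,\delta,h)\asymp\rho^{1/2}\,\omega\big(h\rho^{-1/(2p)}\big)+\frac{\sigma\sqrt\delta}{h},\qquad\text{where }\rho=\frac{n\delta}{h}. \tag{8}$$

*The implied constants depend only on $p$ and $K$.*

Inequality (2) needs only $(K)$. For the classical estimators, the additional condition $(K_1)$ cannot simply be dropped, even when $p=0$.

**Proposition 1.** *There is a kernel satisfying $(K)$ with the following property. For all $h\in(0,1]$, $\delta>0$, and $y>0$, there are a nonrandom design with $\delta_n\le\delta$ and errors satisfying $(E)$ with $\sigma=1$ for which the Nadaraya–Watson estimator has $\|\nu_{n,h}\|\ge y$ almost surely.*

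## 3. Independent identically distributed design

The unfavorable designs in Theorems 2 and 3 change with $n$. The failure also occurs for a sample from one fixed density, but at a lower smoothness. Put

$$\alpha_p=\frac{p}{2p+1}.$$

**Theorem 4.** *Let $p\ge1$, and let the $z_i$ be independent with a common density on $[0,1]$ that does not depend on $n$.*

(a) *Suppose that the density is bounded away from zero and that $f$ is almost surely Hölder with exponent $\alpha_p$. If $h_n\to0$ and $nh_n^2\to\infty$, then $\|\widetilde f_{n,h_n}-f\|\stackrel{p}{\to}0$.*

(b) *There are a density bounded below by $1/2$ and a nonrandom nondecreasing function $f$, Hölder with every exponent $\alpha<\alpha_p$, such that*

$$\inf_{h_n'\le h\le h_n''}\|\widetilde f_{n,h}-f\|\stackrel{p}{\to}\infty$$

*for all errors satisfying $(E)$ and all $h_n'\le h_n''\to0$ with $nh_n'/\log n\to\infty$.*

*Remark 2.* Part (a) needs no upper bound on the density. Since $\alpha_p<1/2$, it covers Wiener paths for every degree $p$. In part (b), no rule that selects $h$ from the stated range can restore consistency, and this includes cross-validation. In the same example, $\mathbb E\delta_n=O(n^{-1}\log n)$, so the Nadaraya–Watson estimator and the estimator of [12] are uniformly consistent with $h_n=n^{-1/4}$.

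## 4. Comparison with some known approaches

The stochastic term in (8) has the same order as in (2). By concavity, the first term in (8) is at least $\omega(h)$. For fixed $\delta$ and $h$ and nonzero $\omega$, it grows without bound as $n\to\infty$, unless $p=1$ and $\omega(u)=O(u)$. Additional observations can therefore make the classical estimator arbitrarily bad, whereas they never increase the bound (2).

The difference is already visible under the common regularity condition $\delta_n=O(1/n)$. Take $\omega(u)=u^\alpha$ with $\alpha\in(0,1]$, and $\delta=4/n$. Then (8) becomes

$$\mathcal R(n,4/n,h)\asymp h^{\vartheta}+\frac{\sigma}{h\sqrt n},\qquad \vartheta=\frac{(2p+1)\alpha-p}{2p}.$$

Minimizing over $h$ gives the next statement.

**Corollary 2.** *Fix $p\ge1$ and $\sigma>0$. If $\alpha>\alpha_p$, the infimum of $\mathcal R(n,4/n,h)$ over $h\in[4/(c_*n),h_0]$ has the order $n^{-\vartheta/(2\vartheta+2)}$. If $\alpha\le\alpha_p$, it is bounded away from zero. For the classical local linear estimator and $\alpha>1/3$, the order is*

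$$n^{-(3\alpha-1)/(6\alpha+2)} .$$

On the same designs, the estimator of [12] attains $n^{-\alpha/(2\alpha+2)}$. By Corollary 1, so does the Nadaraya–Watson estimator. For $p=1$ the two orders agree only at $\alpha=1$. For $\alpha=1/2$, they are $n^{-1/10}$ and $n^{-1/6}$.

*Remark 3.* For smooth i.i.d. designs and $f\in C^2[0,1]$, the spacing-weighted and classical local linear estimators have the same leading bias at interior points. The asymptotic variance of the former is twice as large [12, Section 4]. By Theorem 2, the classical estimator is itself universal at every such $f$. Thus the factor $2$ is not a necessary cost of consistency under all dense designs. What the weights add is protection of the local linear fit when $f$ is not Lipschitz.

*Remark 4.* Seifert and Gasser [14] showed that sparse and clustered designs can make the variance of local polynomials very large. The effect found here is different. Every window is well filled, the stochastic error is uniformly small, and the failure comes entirely from the bias.

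## 5. Conclusion

For unimodal Lipschitz kernels, dense filling of the domain is enough to control the uniform stochastic error of every classical local polynomial estimator. The bias is controlled under all dense designs exactly on the class $W^p$. Outside this class, a heavy cluster can force the fit to extrapolate the local behavior of $f$ across the whole window. Formula (8) gives the size of this effect, and the spacing weights of [12] remove it for the local linear fit. All results concern a scalar regressor, and we have not tried to optimize the constants.

## 6. Proofs

We write $|\cdot|$ for the Euclidean norm and $\preceq$ for the usual order on symmetric matrices. Put $U(u)=(1,u,\dots,u^p)^{\top}$. Derivatives of Lipschitz functions are taken almost everywhere. Conditions $(K)$ and $(K_1)$ give $1/2\le K(0)\le L$, and therefore

$$K\le L,\qquad K(u)\ge1/4\quad\text{for }|u|\le\eta . \tag{9}$$

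The averaging over $\lambda$ in the first lemma is related to spectral averaging in perturbation theory [15].

**Lemma 1.** *Let $A$ and $B$ be Lipschitz functions on a closed bounded interval $I$, with values in the positive semidefinite $d\times d$ matrices. Suppose that $A$ is nondecreasing, $B$ is nonincreasing, and $M=A+B$ is invertible on $I$. Put $G=A'-B'$ and $\Gamma=M^{-1}GM^{-1}$. Then, for every $e\in\mathbb R^d$,*

$$\int_I e^{\top}\Gamma(u)e\,du\le C_d\,\sup_{u\in I}e^{\top}M^{-1}(u)e,$$

*where $C_d$ depends only on $d$.*

*Proof.* By homogeneity, assume that the supremum equals $1$. For $\lambda\in(0,1)$, put

$$H_\lambda=A-\lambda M=(1-\lambda)A-\lambda B .$$

Then $H_\lambda'\succeq\lambda(1-\lambda)G\succeq0$, so the ordered eigenvalues of $H_\lambda(u)$ are continuous and nondecreasing in $u$. Hence the set $I_\lambda=\{u:\det H_\lambda(u)\ne0\}$ is a union of at most $d+1$ intervals, one for each possible number of positive eigenvalues.

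On $I_\lambda$, put $v_\lambda=H_\lambda^{-1}e$ and $g_\lambda=e^{\top}v_\lambda$. The function $g_\lambda$ is locally Lipschitz, and $g_\lambda'=-v_\lambda^{\top}H_\lambda'v_\lambda\le0$. Since $\arctan g_\lambda$ decreases by at most $\pi$ on each of the intervals,

$$\lambda(1-\lambda)\int_{I_\lambda}\frac{v_\lambda^{\top}Gv_\lambda}{1+g_\lambda^2}\,du\le\pi(d+1). \tag{10}$$

Now fix $u$, and put

$$T=M^{-1/2}AM^{-1/2},\qquad b=M^{-1/2}e,\qquad \chi(\lambda)=\det(T-\lambda).$$

The eigenvalues of $T$ lie in $[0,1]$, and $|b|\le1$. For all but at most $d$ values of $\lambda$, we have $u\in I_\lambda$ and

$$v_\lambda=M^{-1/2}(T-\lambda)^{-1}b,\qquad g_\lambda=b^{\top}(T-\lambda)^{-1}b .$$

The matrix $\chi(\lambda)(T-\lambda)^{-1}$ is a polynomial in $\lambda$ of degree $d-1$, whose leading coefficient is $(-1)^{d-1}$ times the identity. For $\lambda\in[0,1]$, its eigenvalues and the number $\chi(\lambda)$ are products of numbers from $[-1,1]$. Therefore $\chi^2(\lambda)(1+g_\lambda^2)\le2$.

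Also, $V(\lambda)=\chi(\lambda)G^{1/2}v_\lambda$ is a vector polynomial of degree at most $d-1$. Its coefficient of $\lambda^{d-1}$ is $\pm G^{1/2}M^{-1}e$. Let $\gamma_d>0$ be the minimum of $\int_0^1\lambda(1-\lambda)P^2(\lambda)\,d\lambda$ over monic polynomials of degree $d-1$. Considering each coordinate of $V$, we obtain

$$\int_0^1\lambda(1-\lambda)\frac{v_\lambda^{\top}Gv_\lambda}{1+g_\lambda^2}\,d\lambda\ge\frac12\int_0^1\lambda(1-\lambda)|V(\lambda)|^2d\lambda\ge\frac{\gamma_d}{2}\,e^{\top}\Gamma e .$$

Integrate over $u$ and use Tonelli's theorem and (10). The lemma follows with $C_d=2\pi(d+1)/\gamma_d$. $\square$

The next lemma bounds the length of the curve of least-squares weights. A normalized version of this length appears in the confidence bands of Sun and Loader [16]. As in the consistency theorem of Lai, Robbins, and Wei [8], only a lower bound on the Gram matrix is needed.

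**Lemma 2.** *Let $x_1,\dots,x_n,e\in\mathbb R^d$. Let $w_i=w_i^++w_i^-$, where the functions $w_i^\pm:[0,1]\to[0,L]$ are $L$-Lipschitz, $w_i^+$ is nondecreasing, and $w_i^-$ is nonincreasing. Suppose that $M(u)=\sum w_i(u)x_ix_i^{\top}$ is invertible for all $u$. Put*

$$\xi_i(u)=w_i(u)x_i^{\top}M^{-1}(u)e,\qquad \Phi=\sup_u e^{\top}M^{-1}(u)e .$$

*Then, with a constant $C$ depending only on $d$ and $L$,*

$$|\xi(0)|+\int_0^1|\xi'(u)|\,du\le C\sqrt\Phi . \tag{11}$$

*If the $x_i$ and $w_i^\pm$ are $\mathcal F_n$-measurable, the conditional $L_2$-norm of $\sup_u|\sum_i\xi_i(u)\varepsilon_i|$ is at most $C\sigma\sqrt\Phi$. Under $(E_1)$, the same holds for its conditional sub-Gaussian Orlicz norm.*

*Proof.* Put $A=\sum w_i^+x_ix_i^{\top}$ and $B=\sum w_i^-x_ix_i^{\top}$, and define $G$ and $\Gamma$ as in Lemma 1. Let $v=M^{-1}e$ and $Q=\sum w_i^2x_ix_i^{\top}$. First, $|\xi|^2=v^{\top}Qv\le2L\,v^{\top}Mv\le2L\Phi$. Next,

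$$\xi_i'=w_i'\,x_i^{\top}v-w_i\,x_i^{\top}M^{-1}M'v .$$

We have $|w_i'|\le L$ and $|w_i'|\le(w_i^+)'-(w_i^-)'$. Hence

$$\sum_i(w_i'x_i^{\top}v)^2\le L\,v^{\top}Gv=L\,e^{\top}\Gamma e .$$

The Cauchy–Schwarz inequality gives $(y^{\top}M'v)^2\le(y^{\top}Gy)(v^{\top}Gv)$ for every $y$. Taking $y=M^{-1}x_i$ and summing with the weights $w_i^2$, we conclude that

$$|\xi'|\le(e^{\top}\Gamma e)^{1/2}\Big(L^{1/2}+(\operatorname{tr}Q\Gamma)^{1/2}\Big). \tag{12}$$

To integrate $\operatorname{tr}Q\Gamma$, consider first a constant matrix $S$ with $0\preceq S\preceq M(u)$ for all $u$ in an interval $I$. Write $S=\sum_{j\le d}e_je_j^{\top}$. Then $e_j^{\top}M^{-1}e_j\le1$ on $I$, and Lemma 1 gives

$$\int_I\operatorname{tr}S\Gamma(u)\,du\le dC_d . \tag{13}$$

This applies to $S=A(s)$ on $[s,1]$ and to $S=B(s)$ on $[0,s]$, for every $s\in[0,1]$.

Further, $w_i^+(u)^2\le Lw_i^+(0)+2L\int_0^uw_i^+(s)\,ds$, and the symmetric inequality holds for $w_i^-$. Thus

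$$Q(u)\preceq2L\Big(A(0)+B(1)+2\int_0^uA(s)\,ds+2\int_u^1B(s)\,ds\Big).$$

By (13) and Tonelli's theorem, $\int_0^1\operatorname{tr}Q\Gamma\,du\le12LdC_d$. Now (11) follows from (12), the Cauchy–Schwarz inequality, and Lemma 1.

Finally,

$$\sup_u|\xi(u)^{\top}\varepsilon|\le|\xi(0)^{\top}\varepsilon|+\int_0^1|\xi'(u)^{\top}\varepsilon|\,du .$$

In either of the two norms, $a^{\top}\varepsilon$ has norm at most $C\sigma|a|$. It remains to apply Minkowski's inequality and (11). $\square$

**Lemma 3.** *Divide $[y,y+s]$ into $2p+1$ equal parts. If the interior of each part contains at least $k$ design points, then, for all $\theta\in\mathbb R^{p+1}$,*

$$\sum_{z_i\in[y,y+s]}\Big(\theta^{\top}U\Big(\frac{z_i-y}{s}\Big)\Big)^2\ge ck|\theta|^2 .$$

*Proof.* Form $k$ disjoint groups of $p+1$ design points, taking one point from each odd-numbered part. Within a group, the numbers $(z_i-y)/s$ lie in $[0,1]$ and are at least $1/(2p+1)$ apart. So the inverse of their Vandermonde matrix has norm at most $C$. Sum over the groups. $\square$

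*Proof of Theorem 1.* Write $m=m_{n,h}$ and $R=R_{n,h}$. Cover $[0,1]$ by at most $C/h$ intervals $I=[t_0,t_0+\eta h]\subset[0,1]$. On one of them, put

$$t=t_0+\eta hu,\qquad x_i=U\Big(\frac{z_i-t_0}{\eta h}\Big),\qquad w_i(u)=K\Big(\frac{t-z_i}{h}\Big),\qquad u\in[0,1].$$

The functions $w_i$ are Lipschitz with constant $L\eta=1/4$. If $z_i\notin I$, then $w_i$ is monotone by $(K_1)$. If $z_i\in I$, then $w_i\ge1/4$ by (9), and we take $w_i^-(u)=(1-u)/4$ and $w_i^+=w_i-w_i^-$. So the weights satisfy the hypotheses of Lemma 2.

By (9) and Lemma 3 applied to $I$, the least eigenvalue of $M(u)$ is at least $cm$. Hence the minimizer in (3) is unique, and

$$\ell_i(t)=w_i(u)\,x_i^{\top}M^{-1}(u)U(u).$$

The coordinates of $U(u)$ lie in $[0,1]$. Applying Lemma 2 with $e$ equal to each coordinate vector, we get

$$\mathbb E_{\mathcal F_n}\sup_{t\in I}\nu_{n,h}^2(t)\le C\sigma^2/m .$$

Summing over the intervals proves (5). Under $(E_1)$, we instead have a maximum of at most $C/h$ variables with sub-Gaussian norms at most $C\sigma/\sqrt m$. Its second moment is at most $C\sigma^2m^{-1}\log(2/h)$.

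To prove (6), we use the classical fact that a least-squares polynomial interpolates (cf. [3]). Fix $t$, and let $\Delta=[t-h,t+h]\cap[0,1]$. Let $P$ minimize (3) with $f(z_i)$ in place of $X_i$, and put $g=f-P$.

Suppose that $g$ has at most $p$ zeros in $\Delta$. Then some polynomial $q$ of degree at most $p$ satisfies $gq>0$ on $\Delta$ outside these zeros. The normal equation $\sum w_ig(z_i)q(z_i)=0$ forces $g$ to vanish at every design point of positive weight. There are at least $p+1$ distinct such points, a contradiction.

So $g$ has at least $p+1$ zeros in $\Delta$, which proves (6) for $p=0$. For $p\ge1$, Rolle's theorem shows that each of $g,\dots,g^{(p-1)}$ has a zero in $\Delta$, and the last has two. The function $g^{(p)}$ differs from $f^{(p)}$ by a constant and has zero mean between those two zeros. Hence $|g^{(p)}|\le\omega_{f^{(p)}}(2h)$ almost everywhere on $\Delta$. Integrating $p$ times gives (6).

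For (7), the Cauchy–Schwarz inequality yields

$$\sum_i|\ell_i(t)|\le\Big(\sum_iw_i(u)\Big)^{1/2}\big(U(u)^{\top}M^{-1}(u)U(u)\big)^{1/2}\le CR^{1/2}.$$

Extend $f$ continuously by constants outside $[0,1]$. Convolve it with a fixed smooth probability density rescaled to $[-s,s]$. The resulting function $f_s$ satisfies $\|f-f_s\|\le\omega_f(s)$ and $\|f_s^{(p)}\|\le Cs^{-p}\omega_f(s)$. Applying (6) to $f_s$, we obtain

$$\|r_{n,h}\|\le C\omega_f(s)\big(R^{1/2}+(h/s)^p\big).$$

Take $s=hR^{-1/(2p)}$. $\square$

*Proof of Theorem 2.* Sufficiency is contained in Corollary 1. Let $p\ge1$ and $f\notin W^p$. The normalized finite differences $s^{-p}\Delta_s^pf$ converge to $f^{(p)}$ in the sense of distributions on $(0,1)$ as $s\to0$. They must be unbounded, since otherwise $f^{(p)}$ would be a bounded function.

Let $P^*$ be the polynomial of degree at most $p$ that interpolates $f$ at the points $y_j=y+js$, $j=0,\dots,p$. Its coefficient of $z^p$ is $a=\Delta_s^pf(y)/(p!\,s^p)$. On any interval $I$, we have $\max_I|P^*|\ge c|a||I|^p$.

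Fix an integer $k\ge3$. Since $|a|$ can be made arbitrarily large with $s$ arbitrarily small, we can choose $y$, $s$, an interval $I\subset[0,1]$ of length $\eta/(2k)$ containing all the $y_j$, and a point $t\in I$ such that

$$|P^*(t)-f(t)|\ge k+1 .$$

Take the design points $1/k,2/k,\dots,1$. Split the remaining $n-k$ points into $p+1$ groups whose sizes differ by at most one. Place the $j$th group in $I$, within distance $1/n$ of $y_j$, keeping all points distinct. Then $\delta_n=1/k$. For $h\in[1/(2k),1]$, the numbers $\kappa_j(h)=K((t-y_j)/h)$ lie in $[1/4,L]$.

Write the normal equations of (3) in the basis $U$ and multiply them by $(p+1)/n$. As $n\to\infty$, their matrix and the nonrandom part of their right-hand side converge, uniformly in these $h$, to

$$\sum_j\kappa_j(h)U(y_j)U(y_j)^{\top}\qquad\text{and}\qquad\sum_j\kappa_j(h)U(y_j)f(y_j).$$

The limit matrices are uniformly positive definite, and the solution of the limit system is $P^*$ for every $h$.

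Uniformly in $h$, the random part of the right-hand side is bounded by a constant, depending on $k$, times

$$\frac1n\sum_{j=0}^p\Big|\sum_{i\in\text{group }j}\varepsilon_i\Big|+\frac1{n^2}\sum_{i=1}^n|\varepsilon_i|+\frac1n\sum_{i\in\text{grid}}|\varepsilon_i| .$$

The expectation of this expression is $O(\sigma n^{-1/2})$. Hence there is $n_k$ such that, for all $n\ge n_k$ and all errors with $\sigma\le k$,

$$\mathbb P\Big(\inf_{1/(2k)\le h\le1}|\widetilde f_{n,h}(t)-f(t)|<k\Big)\le\frac1k .$$

Choose the $n_k$ increasing, and use the $k$th construction for $n_k\le n<n_{k+1}$. $\square$

The remaining lower bounds on the bias come from a single cluster. Let $\varphi(u)$ equal $0$ for $u\le0$, $u^p$ for $0\le u\le1$, and $1$ for $u\ge1$. This function is $p$-Lipschitz.

**Lemma 4.** *Let $p\ge1$, $y,t\in[0,1]$, and $0<4s\le t-y\le\eta h$. Suppose that $f(z)=\mathrm{const}+a\varphi((z-y)/s)$ on $\Delta=[t-h,t+h]\cap[0,1]$, where $a\ge0$. Let the interior of each of the $2p+1$ equal parts of $[y,y+s]$ contain at least $n_1\ge1$ design points, and let $\Delta\setminus[y,y+s]$ contain at most $n_0$. There is $c_0=c_0(p,K)>0$ such that*

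$$\frac{n_0}{n_1}\le c_0\Big(\frac sh\Big)^{2p}\qquad\text{implies}\qquad r_{n,h}(t)\ge\frac a4\Big(\frac{t-y}{s}\Big)^p .$$

*Proof.* We may assume that the additive constant is zero. Put $P^*(z)=a((z-y)/s)^p$. The function $f-P^*$ vanishes on $[y,y+s]$ and is bounded in absolute value by $a(2h/s)^p$ on $\Delta$.

Let $P$ be the fit at $t$ to the values $f(z_i)$. It is unique by (9) and Lemma 3. Write $P-P^*=\theta^{\top}U((z-y)/s)$. This polynomial is the weighted orthogonal projection of $f-P^*$. So, by (9) and Lemma 3 again,

$$cn_1|\theta|^2\le\sum_iK\Big(\frac{t-z_i}h\Big)(P-P^*)^2(z_i)\le Ln_0a^2(2h/s)^{2p}.$$

Thus $|\theta|\le C\sqrt{c_0}\,a$, and hence $|P(t)-P^*(t)|\le C\sqrt{c_0}\,P^*(t)$. For small $c_0$, this gives $P(t)\ge P^*(t)/2$. Finally, $f(t)=a\le P^*(t)/4$. $\square$

*Proof of Theorem 3.* By (4), $m_{n,h}\ge ch/\delta$ and $R_{n,h}\le C\rho$. Since $\omega(s)/s$ is nonincreasing, the function $R\mapsto R^{1/2}\omega(hR^{-1/(2p)})$ is nondecreasing. The upper bound now follows from (5) and (7).

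For the lower bound, put $k=\lceil1/\delta\rceil\le2/\delta\le n/2$ and

$$y=3/4,\qquad t=y+\eta h,\qquad s=Dh\rho^{-1/(2p)},$$

where $D\ge1$ is a constant. Take the design points $1/k,\dots,1$. Distribute the others as evenly as possible among the interiors of the $2p+1$ equal parts of $[y,y+s]$.

We have $n_0\le5h/\delta$, and $n_1\ge cn$ because $n\ge4/c_*$. So $n_0/n_1\le C/\rho$, while $(s/h)^{2p}=D^{2p}/\rho$. Fix $D$ so that $n_0/n_1\le c_0(s/h)^{2p}$. Since $\rho\ge4/h$, we can then choose $h_0\le1/4$ so that $4s\le\eta h$.

Let $f(z)=p^{-1}\omega(s)\varphi((z-y)/s)$. By concavity, $\omega_f(u)\le\omega(s)\min\{u/s,1\}\le\omega(u)$. With zero errors, Lemma 4 gives

$$\mathcal R(n,\delta,h)\ge c\,\omega(s)(h/s)^p\ge c\rho^{1/2}\omega\big(h\rho^{-1/(2p)}\big).$$

For the second term, keep the design and take $f=0$. Put $J=\lfloor1/(4h)\rfloor$ and $t_j=2jh$ for $1\le j\le J$. The open windows around these points are disjoint and miss the cluster. So the vectors $\ell(t_j)\in\mathbb R^n$ are orthogonal. Each has at most $5h/\delta$ nonzero coordinates, and these sum to one. Therefore $|\ell(t_j)|^2\ge\delta/(5h)$.

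Extend the vectors $e_j=\ell(t_j)/|\ell(t_j)|$ to an orthonormal basis $e_1,\dots,e_n$. Let $\tau$ be uniform on $\{1,\dots,J\}$, and let $\zeta_0,\zeta_{J+1},\dots,\zeta_n$ be symmetric random signs, all independent. The vector

$$\varepsilon=\sigma\Big(\sqrt J\,\zeta_0e_\tau+\sum_{j>J}\zeta_je_j\Big)$$

is centered, and its coordinates are uncorrelated with variance $\sigma^2$. Moreover, $|\nu_{n,h}(t_\tau)|=\sigma\sqrt J\,|\ell(t_\tau)|\ge c\sigma\sqrt\delta/h$. $\square$

*Proof of Theorem 4.* (a) Every open interval of length $2c_*h$ contains an open cell of the grid $c_*h\mathbb Z$. The binomial Chernoff bound and a union bound give

$$\mathbb P(m_{n,h}<c'nh)\le Ch^{-1}e^{-c'nh}, \tag{14}$$

where $c'>0$ also depends on the lower bound of the density. By (5) and $nh_n^2\to\infty$, we get $\|\nu_{n,h_n}\|\stackrel{p}{\to}0$.

The distribution function of $z_1$ is uniformly continuous, so $N_{n,h_n}/n\stackrel{p}{\to}0$ by the Glivenko–Cantelli theorem. Together with (14), this gives $h_nR_{n,h_n}\stackrel{p}{\to}0$. Note that $1/2-\alpha_p/(2p)=\alpha_p$. If $H$ is the Hölder constant of $f$, then (7) yields

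$$\|r_{n,h_n}\|\le CH\,(h_nR_{n,h_n})^{\alpha_p}\stackrel{p}{\to}0 .$$

(b) For $k\ge k_0$, put

$$y_k=\frac1k,\qquad s_k=k^2\,2^{-k-k/(2p)},\qquad a_k=k^{2p+1}2^{-k/2},\qquad t_k=y_k+\eta2^{-k},$$

and let $I_k=[y_k,y_k+s_k]$. Choose $k_0\ge3$ so large that, for every $k\ge k_0$, we have $4s_k\le\eta2^{-k}$, and the interval $\Delta_k=[t_k-2^{1-k},t_k+2^{1-k}]$ lies in $[0,1]$ and misses all $I_j$ with $j\ne k$.

Let the design distribution spread the mass $k^{-2}$ uniformly over $I_k$ for each $k\ge k_0$. The remaining mass is at least $1/2$; spread it uniformly over $[0,1]$. Define

$$f(z)=\sum_{k\ge k_0}a_k\,\varphi\Big(\frac{z-y_k}{s_k}\Big).$$

The $\alpha$-Hölder constant of the $k$th term is at most $pa_ks_k^{-\alpha}$. These constants are summable for $\alpha<\alpha_p$, because $(1+1/(2p))\alpha_p=1/2$.

Let $\mathcal K_n$ be the set of $k$ for which $H_k=[2^{-k},2^{1-k}]$ meets $[h_n',h_n'']$. Then $\min\mathcal K_n\to\infty$, and $2^{-k}\ge h_n'/2$ on $\mathcal K_n$. By Chernoff bounds, outside an event of probability $O(ne^{-cnh_n'})\to0$, the following hold for all $k\in\mathcal K_n$:

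- $m_{n,2^{-k}}\ge cn2^{-k}$;
- the set $\Delta_k\setminus I_k$ contains at most $Cn2^{-k}$ design points;
- the interior of each of the $2p+1$ equal parts of $I_k$ contains at least $cnk^{-2}$ design points.

We work on the event where they hold. For $h\in H_k$, in the notation of Lemma 4,

$$n_0/n_1\le Ck^22^{-k},\qquad (s_k/h)^{2p}\ge4^{-p}k^{4p}2^{-k}.$$

So, for large $n$, that lemma gives

$$r_{n,h}(t_k)\ge\frac{a_k}4\Big(\frac{\eta2^{-k}}{s_k}\Big)^p=\frac{\eta^p}{4}\,k\qquad\text{for all }k\in\mathcal K_n,\ h\in H_k. \tag{15}$$

To bound the noise uniformly in $h$, write $h=2^{-k}(1+u)$. The weights $w_i(u)=K((t_k-z_i)/h)$ are nondecreasing and $L$-Lipschitz in $u\in[0,1]$. Apply Lemma 2 with $x_i=U(2^k(z_i-t_k)/\eta)$ and $e=U(0)$. We have $M(u)\succeq M(0)$, and Lemma 3 on $[t_k,t_k+\eta2^{-k}]$ gives $\Phi\le C2^k/n$. Hence

$$\mathbb E_{\mathcal F_n}\max_{k\in\mathcal K_n}\sup_{h\in H_k}\nu_{n,h}^2(t_k)\le\sum_{k\in\mathcal K_n}\frac{C\sigma^22^k}{n}\le\frac{C\sigma^2}{nh_n'}\to0 .$$

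Together with (15), this proves (b). $\square$

*Proof of Proposition 1.* We first construct Lipschitz functions with a small mean and a comparatively large sum of absolute Fourier coefficients. Random coefficients are the usual tool for such examples [7]. For $k\ge1$, put

$$\lambda=2^{-k-2},\qquad J=4^k,\qquad r=4^{-J},\qquad N=\frac1{\lambda Jr^2},\qquad s_q=r2^{-q}\quad(1\le q\le J).$$

The numbers $N$ and $Ns_q$ are integers. For each $q$, take $4^q$ translates of the tent function $(s_q-|x|)_+$. The total length of their supports is less than $r2^{J+2}\le1/4$. So we can place them disjointly in $[0,1]$, with centers in $N^{-1}\mathbb Z$.

Keep each tent independently with probability $1/2$, and let $\psi_k$ be the $1$-periodic extension of their sum. This function is nonnegative and $1$-Lipschitz, and $\psi_k(0)=0$. For $l\in\mathbb Z_N$, put

$$\widehat\psi_k(l)=\frac1N\sum_{j=0}^{N-1}\psi_k(j/N)e^{-2\pi\mathrm i\,lj/N}.$$

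Then $\widehat\psi_k(0)\le\sum_q4^qs_q^2=Jr^2$. For $0<l\le1/(2s_q)$, the coefficient of one tent of level $q$ has modulus

$$\frac{\sin^2(\pi s_ql)}{N^2\sin^2(\pi l/N)}\ge\frac{4s_q^2}{\pi^2}.$$

By symmetry and Khinchin's inequality, $\mathbb E|\widehat\psi_k(l)|\ge c2^qs_q^2$ for such $l$, where $c$ is absolute. Sum over the disjoint blocks $1/(4s_q)<l\le1/(2s_q)$. This shows that we can fix a realization with

$$\sum_l|\widehat\psi_k(l)|\ge cJr . \tag{16}$$

Put $u_k=1-2^{-k}$, so that $u_{k+1}-u_k=2\lambda$. Define an even function $K_0$ by

$$K_0(u)=\tfrac12-u\ \text{ on }[0,\tfrac12],\qquad K_0(u)=\lambda\psi_k\Big(\frac{u-u_k}{\lambda}\Big)\ \text{ on }[u_k,u_{k+1}],\qquad K_0(u)=0\ \text{ for }u\ge1 .$$

It is $1$-Lipschitz. After normalization, which does not affect the estimator, it satisfies $(K)$.

Given $h$ and $\delta$, fix an integer $n_0>\max\{1/\delta,2/h\}$. Take the design points $1/n_0,\dots,1$ with zero errors, and add the $N$ points $z_j=\lambda hj/N$, $0\le j<N$. Put $\theta_l=\overline{\widehat\psi_k(l)}/|\widehat\psi_k(l)|$, with $\theta_l=1$ if the coefficient vanishes. Let $\tau$ be uniform on $\{0,\dots,N-1\}$, and let $\zeta$ be an independent symmetric sign. The errors

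$$\varepsilon_j=\frac{\zeta}{\sqrt N}\sum_{l\in\mathbb Z_N}\theta_l\,e^{2\pi\mathrm i\,l(j-\tau)/N}$$

at the points $z_j$ are real, centered, and orthonormal.

At $t=h(u_k+\lambda+\lambda\tau/N)$, the $K_0$-weight of $z_j$ is $\lambda\psi_k((\tau-j)/N)$. So the denominator of the estimator is at most $n_0+\lambda NJr^2=n_0+1$. By (16), the numerator of $\nu_{n,h}(t)$ has modulus

$$\lambda\sqrt N\sum_l|\widehat\psi_k(l)|\ge c\sqrt{\lambda J}=c\,2^{k/2-1}.$$

Since $n_0$ does not depend on $k$, it remains to take $k$ large. $\square$
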